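# Functional Multi-layer Perceptrons: Parity Dimension and the Statistical Query Cost of Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional Multi-Layer Perceptrons (FMLP) can be trained on projected inputs, or directly with nonlinear weight functions. We ask how cheap any statistical query training method can be. We consider tanh networks of fixed depth and arbitrary width, at fixed accuracy. Inputs lie in a class $K$ and weight functions in a dilated class $BW$. Output weights have $\ell^1$ norm at most $B$, and intermediate weights have bounded $\ell^1$ norm. The classes are bounded, symmetric and convex, and some basis approximates $K$ at a polynomial rate. Let $D(B)$ be the largest length of binary strings whose inner products can be computed by the integral in one functional neuron. If $D(B)$ has growth exponent $\theta<1/2$, we prove that the logarithm of the training cost has growth exponent exactly $\theta$. This exponent is attained by a projection followed by least squares on precomputed features. The threshold $1/2$ cannot be raised for fixed feature models, and cannot be raised beyond $2/3$ for general statistical query methods.

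## 1 Introduction

In Functional Data Analysis [15], each individual is described by a function. An FMLP [16] handles such data with neurons of the form $T(b+\int wg\,d\mu)$, where the input $g$ and the weight $w$ are both functions. Conan-Guez and Rossi [8] compare two implementations. The projection based approach expands $g$ and $w$ on truncated bases, which makes each training step fast. The direct approach can represent $w$ by a numerical MLP, which needs far fewer parameters on high dimensional domains [2]. They conclude by asking how to choose between the two.

Neither the number of parameters nor the duration of one step gives the cost of training, because the problem is not convex. We study the total cost of matching the risk of the best FMLP, for arbitrary symmetric convex classes of inputs and weights. Our lower bounds use the statistical query model [10], which allows gradient methods with any parametrization of the weights.

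One obstruction is classical. If a neuron can compute inner products of $n$-bit strings, a network can compute parities, and training costs $2^{cn}$ [5,10]. Our main result is a converse. Under the assumptions of section 2, and when the largest such $n$ has growth exponent below $1/2$ in the size of the weights, *this obstruction determines the exponent of the cost*. Moreover, a projection based learner attains that exponent, so tuning nonlinear weight functions cannot improve it. The condition holds in particular when inputs and weights both belong to the class generated by numerical MLP with bounded output weights. Our learner returns a linear combination of fixed features, not an FMLP. We also show that the converse can fail just above $1/2$.

The closest earlier algorithms replace the activation function by a polynomial. On the unit ball of a Hilbert space, this gives a cost $\exp(O(B\log B))$ for a sigmoid neuron of weight $B$ at fixed accuracy [17]. Deeper networks are treated in [19], and [9] obtains savings from eigenvalue decay of a kernel matrix. These results do not characterize the cost in terms of the two classes. Agreement between learned and fixed features is also not automatic, see [3].

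Our main tool is a covering theorem for pairs of convex sets. It is related to the work of Milman and Pisier [13], who control the entropy of a single set in a given Hilbert norm by volumes. Here the Hilbert norm has to be found. We adapt two ideas from the theory of the $\ell$-position [14]: optimizing over linear changes of variables, and Pisier's K-convexity argument. A related communication problem, for a norm and its dual, is studied in [1].

Section 2 defines the model and section 3 gives the learner. Section 4 contains the characterization and its limits. Section 5 computes the exponent for Sobolev and MLP classes.

## 2 Functional MLP

### 2.1 Networks

We work in a real, separable, infinite dimensional space $L^2(\mu)$, with $\langle w,g\rangle=\int wg\,d\mu$. A pair $(K,W)$ is *admissible* if $K$ and $W$ are nonempty closed symmetric convex subsets of the unit ball, and if for some Hilbert basis $(\phi_i)$ and some $C_0,\kappa>0$,

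$$\sup_{g\in K}\|g-\Pi_pg\|\le C_0p^{-\kappa}\qquad(p\ge1).\tag{1}$$

Here $\Pi_p$ is the projection on $\mathrm{span}(\phi_1,\dots,\phi_p)$. In particular $K$ is compact.

Let $T=\tanh$. Fix a depth $L\ge1$, a number $A\ge1$ and an accuracy $\epsilon\in(0,1/100]$. For $B\ge2$, we define units recursively:

- A unit of level 1 is $g\mapsto T(b+\langle w,g\rangle)$ with $w\in BW$.
- A unit of level $l+1$ is either a unit of level $l$, or $T(b+\sum c_ih_i)$ with $h_i$ of level $l$ and $\sum|c_i|\le A$.

The class $\mathcal N(B)$ consists of the networks $H=\sum a_ih_i$, with $h_i$ of level $L$ and $\sum|a_i|\le B$. Widths and thresholds are unrestricted. Each network is bounded by $B$ and is $B^2A^{L-1}$-Lipschitz. Constants $c,C>0$ may depend on all fixed quantities, but never on $B$.

### 2.2 Two Measures of Cost

Let $(G,Y)$ have an arbitrary law on $K\times[-1,1]$, and put $\lambda(h)=E(Y-h(G))^2$. *Training* means finding a predictor $h$, of any form, with

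$$\lambda(h)\le\inf_{H\in\mathcal N(B)}\lambda(H)+\epsilon.\tag{2}$$

A statistical query is a measurable function $\psi:K\times[-1,1]\to[-1,1]$. Its answer is any number within a given tolerance of $E\psi(G,Y)$. Let $\mathrm{SQ}(B)$ be the least positive integer $N$ such that some adaptive randomized algorithm, with $N$ queries of tolerance $1/N$, achieves (2) with probability at least $2/3$ for every law and all valid answers. A gradient method is such an algorithm if it uses the data only through averages of bounded gradients and tolerates errors of that size.

Let $\mathrm{Lin}(B)$ be the least dimension of a vector space of functions that approximates every $H\in\mathcal N(B)$ within $\epsilon$, uniformly on $K$. It is the number of fixed features needed to replace the FMLP.

### 2.3 Parity Dimension

For $B>0$, the *parity dimension* $D(B)$ is the largest $n$ for which there are $g_u\in K$ and $w_s\in BW$, indexed by $u,s\in\{0,1\}^n$, with

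$$|\langle w_s,g_u\rangle-s\cdot u|\le1/4\quad\text{for all }u,s.\tag{3}$$

It is nondecreasing, and $D(B)\le B+1/4$. We compare three exponents, with upper limits taken as $B\to\infty$:

$$\theta_D=\limsup\frac{\log(1+D(B))}{\log B},\qquad \theta_{\rm SQ}=\limsup\frac{\log\log(3+\mathrm{SQ}(B))}{\log B},$$

and $\theta_{\rm Lin}$, defined like $\theta_{\rm SQ}$.

## 3 Implementation

### 3.1 Two Tools

Let $n\ge1$ and $R\ge2$. A *balanced cover of size $n$* of $(K,RW)$ consists of a self-adjoint operator $S$ with $I\preceq S\preceq RI$, at most $e^n$ points $c_j\in K$, and at most $e^n$ points $v_l\in RW$, such that

$$\min_j\|S(g-c_j)\|\le\sqrt n,\qquad\min_l\|S^{-1}(w-v_l)\|\le\sqrt n$$

for all $g\in K$ and $w\in RW$.

The second tool replaces networks by trigonometric sums. Throughout this section, $\delta=\epsilon/(100B)$.

**Lemma 1.** *There are $R=CB\log^LB$ and $\Lambda=\exp(C\log^LB)$ with the following property. If $W_0\subset W$ is symmetric and convex, every network of $\mathcal N(B)$ with weight functions in $BW_0$ is within $\delta$, on the unit ball, of a real finite sum $\sum_\nu z_\nu e^{i\langle w_\nu,g\rangle}$ with $w_\nu\in RW_0$ and $\sum|z_\nu|\le\Lambda$.*

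*Proof.* Put $\eta=\delta/(BLA^L)$. A level 1 unit with $|b|>B+C\log B$ is within $\eta$ of a constant. For the other level 1 units, we use

$$T(t)=\int_0^\infty\frac{\sin\omega t}{\sinh(\pi\omega/2)}\,d\omega$$

with $|t|\le CB$. Restricting to $c\eta/B\le\omega\le C\log B$ and taking a Riemann sum gives error $\eta$. The frequencies then lie in $CB\log B\cdot W_0$, and the coefficients have $\ell^1$ norm $O(\log B)$.

For real $b$, the function $T(b+\cdot)$ is holomorphic and bounded by 1 on $|\mathrm{Im}\,z|\le\pi/4$. Truncating its Chebyshev series on $[-2A,2A]$ gives error $\eta$ with a real polynomial of degree $q=O(\log B)$, whose coefficients have $\ell^1$ norm at most $C^q$. We substitute these polynomials at the higher levels.

In a product of trigonometric sums, frequencies add and the $\ell^1$ norm is submultiplicative. As $W_0$ is symmetric and convex, each level multiplies the frequency bound, and the logarithm of the coefficient bound, by $O(\log B)$. An error $e\le1$ at one level becomes at most $Ae+\eta$ at the next. The final error is at most $BLA^L\eta=\delta$. ∎

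### 3.2 Projection Based Solution

**Proposition 1.** *Let $(K,W)$ be admissible and let $R$ be as in Lemma 1. Assume that $(K,RW_0)$ has a balanced cover of size $n$ for every compact symmetric convex $W_0\subset W$. Then $\mathrm{SQ}(B)$ and $\mathrm{Lin}(B)$ are at most*

$$\exp\big(C(n+\log^LB)\log B\big).\tag{4}$$

*Training is achieved by constrained least squares on fixed functions of $\Pi_pG$, with $p\le B^C$. Given tables that do not depend on the data, (4) also bounds the number of examples and of elementary real operations.*

*Proof.* Since $K$ is compact, $W$ is totally bounded for the seminorm $\sup_{g\in K}|\langle\cdot,g\rangle|$. Let $W_0$ be the symmetric convex hull of a fine finite net. Every $H\in\mathcal N(B)$ is then within $\delta$ on $K$ of a network $H_0$ with weight functions in $BW_0$. Take a balanced cover of $(K,RW_0)$. Put

$$r=\tfrac12\min\big(1/R,\ \delta/(B^2A^{L-1})\big),$$

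and use (1) to choose $p\le B^C$ with $\sup_K\|g-\Pi_pg\|\le r$.

*Features.* For $x=\sum_{i\le p}x_i\phi_i$ in the unit ball, let $j(x)$ be the first $j$ with $\|S(x-c_j)\|\le2\sqrt n$. Such an index exists if $x$ is within $2r$ of $K$. It is found by evaluating at most $e^n$ precomputed quadratic polynomials in $x_1,\dots,x_p$. Let $q=\lceil11n+\log_2(\Lambda/\delta)\rceil$. The features are

$$\mathbf 1\{j(x)=j\}\,x^\alpha\cos\langle v_l,x\rangle,\qquad\mathbf 1\{j(x)=j\}\,x^\alpha\sin\langle v_l,x\rangle,$$

for all $j,l$ and all monomials $x^\alpha$ of degree at most $q$. They are bounded by 1, and vanish when $j(x)$ is undefined.

Given $w\in RW_0$, choose $l$ with $\|S^{-1}(w-v_l)\|\le\sqrt n$. When $j(x)=j$, we use the factorization that underlies butterfly algorithms [6]:

$$e^{i\langle w,x\rangle}=e^{i\langle w-v_l,c_j\rangle}\,e^{i\langle v_l,x\rangle}\,e^{it},\qquad t=\langle w-v_l,x-c_j\rangle.$$

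We have $|t|\le2n$. So the Taylor polynomial of $e^{it}$ of degree $q$ has error at most $(2en/(q+1))^{q+1}\le2^{-q}\le\delta/\Lambda$. Also, $t$ is affine in $x_1,\dots,x_p$, with coefficients of $\ell^1$ norm at most $4R\sqrt p$.

Apply this to the sum that Lemma 1 associates with $H_0$, and take real parts. We obtain a combination $\tilde H$ of the features with $|\tilde H|\le B+1$ everywhere, and

$$|\tilde H(x)-H(g)|\le4\delta\quad\text{if }g\in K,\ \|x-g\|\le2r.\tag{5}$$

The number of features and the $\ell^1$ norm of the coefficients of $\tilde H$ are bounded by some $F=\exp(Cq\log B)$. Taking $x=\Pi_pg$ gives the bound on $\mathrm{Lin}(B)$. It also shows that the risk of $\tilde H\circ\Pi_p$ exceeds that of $H$ by at most $16B\delta\le\epsilon/4$.

*Training.* Query the mean of each product of two features, and of each feature times $Y$, with tolerance $\epsilon/(24F^2)$. Up to the constant $EY^2$, this gives the risk within $\epsilon/8$ on the $\ell^1$ ball of radius $F$. Minimizing the estimate on that ball therefore loses at most $\epsilon/4$.

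By Hoeffding's inequality, empirical means over $F^C$ examples answer all these queries correctly with probability at least $2/3$. The empirical problem is convex, and projected gradient descent solves it within $\epsilon/4$ in $F^C$ operations. The total excess risk is at most $3\epsilon/4$. ∎

### 3.3 Sampled Input Functions

The projection need not be known exactly. Suppose that $\mu$ is a probability measure and that, given $G$, we observe $m$ independent pairs $(X_k,Z_k)$ with

$$X_k\sim\mu,\qquad E(Z_k\mid G,X_k)=G(X_k),\qquad E(Z_k^2\mid G,X_k)\le\sigma^2.$$

Estimate the $i$-th coordinate by $m^{-1}\sum_kZ_k\phi_i(X_k)$, and project the result on the unit ball. This gives $\hat x$ with $E\|\hat x-\Pi_pG\|^2\le p\sigma^2/m$. So (5) applies to $\hat x$ outside an event of probability at most $p\sigma^2/(mr^2)$, on which the loss of $\tilde H$ is at most $(B+2)^2$. The same learner applied to $\hat x$ therefore achieves (2) with $m\le B^C$ measurements per function.

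## 4 Theoretical Results

### 4.1 The Training Exponent

**Theorem 1.** *Let $(K,W)$ be admissible.*

*(a) For all $B\ge2$, $\mathrm{SQ}(B)$ and $\mathrm{Lin}(B)$ are at least $c\,2^{D(B/12)/3}$.*

*(b) If $D(B)=O(B^\theta)$ for some $0<\theta<1/2$, both are at most $\exp(CB^\theta\log^{L+3}B)$. The learner of Proposition 1 achieves this bound.*

*Consequently, if one of $\theta_D,\theta_{\rm SQ},\theta_{\rm Lin}$ is less than $1/2$, all three are equal.*

The last statement follows because (a) makes $\theta_D$ the smallest of the three, and (b) applies to every $\theta\in(\theta_D,1/2)$. We prove (a) in subsection 4.2 and (b) in subsections 4.3 and 4.4.

### 4.2 Lower Bound

The next lemma is the standard orthogonality argument [5].

**Lemma 2.** *Let $P$ be a finitely supported law on $K$. Let $f_1,\dots,f_M$ take values in $[-1,1]$. Assume that, in $L^2(P)$, $\|f_s\|^2\ge1/4$ and their Gram matrix has norm at most 2. Assume that each $f_s$ is within $1/10$ of a network of $\mathcal N(B)$ on the support of $P$. Then $\mathrm{SQ}(B)^3\ge M/3-25$ and $\mathrm{Lin}(B)\ge M/10$.*

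*Proof.* Under the $s$-th law, let $G\sim P$ and $Y=\pm1$ with conditional mean $f_s(G)$. Write a query as $\psi_0(g)+y\psi_1(g)$. Since $\sum_s\langle f_s,\psi_1\rangle^2\le2$, the answer $E\psi_0(G)$ is valid at tolerance $1/N$ for all but $2N^2$ indices $s$. We give this answer whenever it is valid. For a fixed random seed, the algorithm then returns the same $h$ for all but $2N^3$ indices.

Success for $s$ requires $\|h-f_s\|^2\le1/50$. Two such indices satisfy $\langle f_s,f_{s'}\rangle\ge1/5$, so there are at most 50 of them. Averaging over the seed gives $2M/3\le2N^3+50$.

If a space $V$ approximates the networks within $\epsilon$, the orthogonal projection $P_V$ of $L^2(P)$ satisfies $\|P_Vf_s\|^2\ge1/5$. On the other hand, $\sum_s\|P_Vf_s\|^2\le2\dim V$. ∎

*Proof of Theorem 1(a).* Take $n=D(B/12)$ and functions as in (3). The $g_u$ are distinct. Define

$$\chi(t)=\tfrac12\sum_{i=0}^n(-1)^i\big[T(12(t-i+\tfrac12))-T(12(t-i-\tfrac12))\big].$$

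Let $|t-j|\le1/4$ with $j\in\{0,\dots,n\}$. From $|T(z)-\mathrm{sign}\,z|\le2e^{-2|z|}$ we get

$$|\chi(t)-(-1)^j|\le4e^{-6}/(1-e^{-24})<1/10.$$

As $n+1\le B$, the function $\chi(\langle w_s,\cdot\rangle)$ belongs to $\mathcal N(B)$. Apply Lemma 2 with $P$ uniform on the $g_u$, and with the $2^n$ orthonormal functions $f_s(g_u)=(-1)^{s\cdot u}$. ∎

### 4.3 From Correlations to Parities

Condition (3) is uniform over all pairs of strings. We show that it follows from a condition on averages, with a loss that does not depend on the dimension. We write $\sigma_1\ge\sigma_2\ge\dots$ for singular values, and $\xi$ for a standard Gaussian vector of $\mathbb R^d$.

**Lemma 3.** *Let $x:\mathbb R^d\to K$ and $w:\mathbb R^d\to W$ be measurable. Put $x_i=E\,\xi_ix(\xi)$, $w_i=E\,\xi_iw(\xi)$ and $\Gamma=(\langle w_i,x_j\rangle)_{i,j}$. If $\sigma=\sigma_k(\Gamma)>0$, then $\sigma\le1$ and, for an absolute constant $C$,*

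$$D\big(C\sigma^{-1}\log^2(2/\sigma)\big)\ge k/4.$$

*Proof.* For a unit vector $e$ we have $\|E(e\cdot\xi)x(\xi)\|\le1$, and likewise for $w$. Hence $\sigma\le1$. By rotating the arguments of $x$ and $w$ separately, we may assume that $\Gamma$ is diagonal with entries $\sigma_i$.

*Linearization.* This step is Pisier's argument [14]. Let $r\ge1$ be an integer. Bernstein's inequality gives $|P'(0)|\le2r\sup_{|t|\le1/2}|P(t)|$ for polynomials of degree at most $r$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2r$, with $\int t^jd\nu=\mathbf 1\{j=1\}$ for $0\le j\le r$. Its higher moments are bounded by $\eta=r2^{-r}$. With $\xi'$ an independent copy of $\xi$, put

$$\tilde x(\xi)=\int E_{\xi'}\,x\big(t\xi+\sqrt{1-t^2}\,\xi'\big)\,d\nu(t)\ \in\ 2rK.$$

This operation multiplies the Hermite component of degree $j$ by $\int t^jd\nu$. Therefore $E\|\tilde x-\sum\xi_ix_i\|^2\le\eta^2$.

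*Selection of coordinates.* Let $a=\sqrt{2/\pi}$ and let $I$ be a set of indices. Condition on the signs of $\xi_i$, $i\in I$, and apply Markov's inequality. At least three quarters of the vectors $z\in\{\pm1\}^I$ satisfy

$$\mathrm{dist}\Big(a\sum_{i\in I}z_ix_i,\ 2rK\Big)\le2\eta.\tag{6}$$

By the Sauer–Shelah lemma, these vectors realize all sign patterns on some $I'\subset I$ with $|I'|\ge|I|/2$. Condition (6) is convex in $z$. So every vector of $[-1,1]^{I'}$ extends to some $z\in\mathbb R^I$ that satisfies (6).

Apply this to $x$ with $I=\{1,\dots,k\}$, which gives a set $I_1$. Then apply it to $w$ and $W$ with $I=I_1$, which gives $I_2\subset I_1$ with $|I_2|\ge k/4$.

For $u\in\{0,1\}^{I_2}$, choose an input vector $z$ equal to $u$ on $I_2$ and to 0 on $I_1\setminus I_2$. For $s\in\{0,1\}^{I_2}$, choose a weight vector $z'\in\mathbb R^{I_1}$ with $z'_i=s_i\sigma/\sigma_i$ on $I_2$. Each uncontrolled coordinate of one vector meets a zero of the other, so

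$$\Big\langle a\sum z'_iw_i,\ a\sum z_ix_i\Big\rangle=a^2\sigma\ s\cdot u.$$

Replace the two sums by points $\bar w_s\in2rW$ and $\bar g_u\in2rK$ at distance at most $2\eta$. The inner product changes by at most $12r\eta$. This is at most $a^2\sigma/4$ for some $r=O(\log(2/\sigma))$. Then $g_u=\bar g_u/(2r)$ and $w_s=2r\bar w_s/(a^2\sigma)$ satisfy (3) with $B=4r^2/(a^2\sigma)$. ∎

In particular, if $D(B)\le C_1B^\theta$ for all $B>0$, then $\sigma/\log^2(2/\sigma)\le Ck^{-1/\theta}$. Hence every such matrix satisfies

$$\sigma_k(\Gamma)\le Ck^{-1/\theta}\log^2(2k),\tag{7}$$

where $C$ depends only on $C_1$ and $\theta$.

### 4.4 Construction of the Cover

For a compact symmetric convex set $M\subset\mathbb R^d$, define

$$f(M)=E\max_{y\in M}\big(\xi\cdot y-|y|^2/2\big)\ \ge0.$$

This is a variant of the quantity that governs least squares under a convex constraint [7]. The maximizer $y(\xi)$ is the point of $M$ nearest to $\xi$. We associate with $M$ the matrices

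$$J=E\,y\xi^\top,\qquad Q=J-E\,yy^\top.$$

**Lemma 4.**

*(i) $J$ and $Q$ are symmetric, and $0\preceq Q\preceq J\preceq I$.*

*(ii) For symmetric $Z$, the derivative of $f(e^{tZ}M)$ at $t=0$ is $\mathrm{tr}(ZQ)$. In particular $f(e^{-Z}M)\le f(M)$ if $Z\succeq0$.*

*(iii) Let $n\ge1$ and $R\ge2$. If $f(M)\le n$ and $|y|\le R$ on $M$, then $M$ is covered by $\exp(Cn\log R)$ balls of radius $\sqrt n$ centered in $M$, with $C$ absolute.*

*Proof.* (i) The map $y$ is 1-Lipschitz and is the gradient of a convex function. So its Jacobian is symmetric, with $0\preceq\nabla y\preceq I$ almost everywhere. Gaussian integration by parts gives $J=E\nabla y$. As $y$ is odd, the Gaussian Poincaré inequality gives $E\,yy^\top\preceq E(\nabla y)^2\preceq J$.

(ii) The maximizer is unique, so the derivative of the maximum is $(\xi-y)\cdot Zy$. Take expectations, by dominated convergence. The second claim follows by applying this formula and (i) along the path $e^{-tZ}M$.

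(iii) The set $M_0=\{y\in M:|y|\le\sqrt n\}$ has Gaussian width $E\sup_{M_0}\xi\cdot y\le2n$. Let $t\ge\sqrt n$ and $y_0\in M$. If $y\in M$ and $|y-y_0|\le2t$, then $(y-y_0)\sqrt n/(2t)\in M_0$. So the set of such $y$ has width at most $4t\sqrt n$. By Sudakov's inequality, it is covered by $e^{Cn}$ balls of radius $t$ centered in $M$. Start from radius $2^{\lceil\log_2R\rceil}\sqrt n$ and halve repeatedly. ∎

The following proposition is the core of the paper.

**Proposition 2.** *Let $K,W$ be compact symmetric convex subsets of the unit ball. Assume that $D(B)\le C_1B^\theta$ for all $B>0$, with $0<\theta<1/2$. Then for every $R\ge2$, $(K,RW)$ has a balanced cover of size $CR^\theta\log^2R$, where $C$ depends only on $C_1$ and $\theta$.*

*Proof.* Let $K_0$ and $W_0$ be the symmetric convex hulls of finite $1/R$-nets of $K$ and $W$. They lie in a finite dimensional subspace, which we identify with $\mathbb R^d$. None of our constants will depend on $d$.

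*Step 1: an inequality valid in every position.* Let $S$ be an invertible matrix and $0<b\le R$. Let $J,Q$ be associated with $SK_0$, and $J',Q'$ with $bS^{-\top}W_0$. The two nearest point maps have the form $Sx(\xi)$ and $bS^{-\top}w(\xi)$, with $x\in K_0$ and $w\in W_0$.

In the notation of Lemma 3, the columns of $J$ are $Sx_j$ and those of $J'$ are $bS^{-\top}w_i$. The matrix $S$ cancels in their inner products, so $J'J=b\Gamma$. By (7) and Lemma 4(i),

$$\sigma_k(J'J)\le\min\big(1,\ Cb\,k^{-1/\theta}\log^2(2k)\big).$$

Since $1/(2\theta)>1$, the square roots are summable. Their sum is at most $C\sqrt b\le Cb^\theta$ if $b\le1$. If $b>1$, we split the sum at $k=\lceil b^\theta\rceil$. In both cases, for some $C_2\ge1$,

$$\sum_k\sigma_k(J'J)^{1/2}\le C_2b^\theta\log R.\tag{8}$$

*Step 2: choice of the position.* Put $\zeta=2C_2\theta^{-1}\log R$. For invertible $S$ and $b\in[0,R]$, define

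$$\Psi(S,b)=f(SK_0)+f(bS^{-\top}W_0)-\zeta b^\theta.$$

This function is bounded below. Its infimum is negative, because $\Psi(\sqrt b\,I,b)\le2\sqrt{bd}-\zeta b^\theta<0$ for small $b$.

For $\eta>0$, add the penalty $\eta(\|S\|_F^2+\|S^{-1}\|_F^2)$, where $\|\cdot\|_F$ is the Frobenius norm. The penalized function has a minimizer $(S_\eta,b_\eta)$. As $\eta\to0$, its minimum tends to $\inf\Psi$. So the penalty at the minimizer tends to 0, and $\Psi(S_\eta,b_\eta)\to\inf\Psi<0$. In particular $b_\eta$ stays away from 0.

We claim that $b_\eta=R$ for small $\eta$. Otherwise $0<b_\eta<R$ along a sequence tending to 0. By Lemma 4(ii), the variation $b\mapsto e^tb$ gives $\mathrm{tr}\,Q'=\zeta\theta b_\eta^\theta$. The variations $S\mapsto e^{tZ}S$, with $Z$ symmetric, give

$$Q-Q'=-2\eta\,\big(S_\eta S_\eta^\top-S_\eta^{-\top}S_\eta^{-1}\big)\longrightarrow0.$$

All four matrices $J,Q,J',Q'$ lie between 0 and $I$. Along a subsequence, we obtain limits that satisfy (8) and

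$$b>0,\qquad0\preceq Q\preceq J,\qquad Q\preceq J',\qquad\mathrm{tr}\,Q=2C_2b^\theta\log R.$$

For positive semidefinite $X$ and $Y$, the ordered eigenvalues $\lambda_k(XY)$ are those of $X^{1/2}YX^{1/2}$ and of $Y^{1/2}XY^{1/2}$. They are therefore monotone in each factor, and $\lambda_k(J'J)\ge\lambda_k(Q)^2$. Weyl's inequality $\sum|\lambda_k|^{1/2}\le\sum\sigma_k^{1/2}$ now gives

$$2C_2b^\theta\log R=\mathrm{tr}\,Q\le\sum_k\sigma_k(J'J)^{1/2}\le C_2b^\theta\log R.$$

This contradiction proves the claim. Hence there is $S_0$ with

$$f(S_0K_0)+f(RS_0^{-\top}W_0)\le n_0:=\zeta R^\theta.$$

Since $f$ is rotation invariant, polar decomposition allows us to take $S_0$ symmetric and positive definite.

*Step 3: truncation of the spectrum.* By functional calculus, set

$$S_1=\min(S_0,R),\qquad S_2=\max(S_0,1),\qquad S=\max(S_1,1).$$

By Lemma 4(ii), $f(S_1K_0)$ and $f(RS_2^{-1}W_0)$ are at most $n_0$. Both sets lie in the ball of radius $R$. By Lemma 4(iii), each is covered by $\exp(Cn_0\log R)$ balls of radius $\sqrt{n_0}$ centered in it. Moreover,

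$$\|Sx\|\le\|S_1x\|+\|x\|,\qquad\|S^{-1}w\|\le\|S_2^{-1}w\|+\|w\|/R.$$

So the corresponding centers cover $SK_0$ and $RS^{-1}W_0$ with radius $\sqrt{n_0}+2$. Extend $S$ by the identity on the orthogonal complement of $\mathbb R^d$. Since $I\preceq S\preceq RI$, passing from the nets to $K$ and $W$ adds at most 1 to each radius. This is a balanced cover of size $Cn_0\log R$. ∎

*Proof of Theorem 1(b).* As $D(B)=0$ for $B<3/4$, we have $D(B)\le C_1B^\theta$ for all $B>0$. The same bound holds for $(K,W_0)$ whenever $W_0\subset W$. Proposition 2 thus provides the covers required by Proposition 1, with $n\le CB^\theta\log^{L+2}B$. ∎

### 4.5 Limits of the Characterization

The proof used $\theta<1/2$ in an essential way, and the statement does need it.

**Theorem 2.**

*(a) For every $\eta>0$, there is an admissible pair with $\theta_D\le1/2+\eta$ and $\theta_{\rm Lin}\ge2/3-\eta$.*

*(b) For every $\theta\in(2/3,1)$, there is an admissible pair with $\theta_D\le\theta<\theta_{\rm SQ}$.*

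*Proof.* Fix an integer $j\ge1$, $\gamma\in(0,1)$ and $\tau>0$. For each large power of two $d$, put $k=d^{1-\gamma}$ and $\rho=\sqrt{k/d}$. Consider random tensors $z^{(1)}\otimes\dots\otimes z^{(j)}$, whose factors are independent and uniform on $\{\pm d^{-1/2}\}^d$. Draw independently $M=\lceil e^k\rceil$ of them, denoted $x_i$, and $M'=\lfloor e^{k/5}\rfloor$ others, denoted $w_s$. The events used below hold together with probability tending to 1 as $d\to\infty$, and we fix an outcome for which they hold.

Let $K_d\subset\mathbb R^{d^j}$ be the symmetric convex hull of these points. Place the $K_d$ in consecutive blocks of a Hilbert basis, and let $K=W$ be the closed convex hull of $\bigcup_dd^{-\tau}K_d$. Condition (1) holds with $\kappa=\tau/j$.

*Step 1: widths.* With independent random signs $\varepsilon_i$, define

$$\omega_n(K)=\sup\ E\sup_{g\in K}\Big\langle g,\sum_{i\le n}\varepsilon_ie_i\Big\rangle,$$

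where the first supremum is over orthonormal systems $(e_i)$. Let $2a=\max(1-j\gamma,(1-\gamma)/j)$. We show that $\omega_n(K)\le Cn^a$.

We use Latała's theorem [11]. For $k\ge2$, the $L^k$ norm of a multilinear form in independent standard Gaussian vectors is at most $C\sum_{\mathcal P}k^{|\mathcal P|/2}\|\cdot\|_{\mathcal P}$, where $C$ depends only on the number of arguments. Here $\mathcal P$ ranges over the partitions of the arguments, and $\|\cdot\|_{\mathcal P}$ is the supremum of the form over products of unit tensors, one for each block.

Let $U:\mathbb R^{d^j}\to\mathbb R^n$ be a linear contraction, and consider the form $\xi_0\cdot U(\xi_1\otimes\dots\otimes\xi_j)$. Its $L^k$ norm is at least $c\sqrt k$ times that of $|U(\xi_1\otimes\dots\otimes\xi_j)|$. Suppose that the block of $\xi_0$ contains $i$ other arguments. Then there are at most $j-i$ other blocks. Contracting them leaves a contraction $\mathbb R^{d^i}\to\mathbb R^n$, whose Frobenius norm is at most $\min(n,d^i)^{1/2}$. By Jensen's inequality, Gaussians can be replaced by signs at the cost of a constant. Markov's inequality then gives, for a random tensor $x$,

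$$P(|Ux|>Cu_n)\le e^{-3k},\qquad u_n=\sum_{i=0}^j\rho^{j-i}\min(1,n/d^i)^{1/2}.$$

The probability that $d^{3j}$ of our points violate this bound is at most $(2Me^{-3k})^{d^{3j}}\le e^{-d^{3j}}$. For $n\le d^j$, the contractions have a $d^{-j}$-net of size $\exp(Cd^{2j}\log d)$, and $d^{-j}\le u_n$. For larger $n$, we have $u_n\ge1$. So with high probability, for all $n$ and all $U$, at most $d^{3j}$ points have $|Ux|>(C+1)u_n$.

We bound the exceptional points by the subgaussian maximal inequality. For the others, we use the better of that inequality and Cauchy–Schwarz. This gives

$$\omega_n(K_d)\le C\sqrt{\log d}+C\sqrt{\min(n,k)}\;u_n.$$

In the last product, the term $i=0$ is at most $n^ad^{1/2-a-j\gamma/2}\le n^a$. A term $i\ge1$ is at most $n^ad^{(1-\gamma)/2-\gamma(j-i)/2-ia}$. This exponent of $d$ is affine in $i$, and nonpositive at $i=1$ and at $i=j$. Hence $\omega_n(K)\le\sum_dd^{-\tau}\omega_n(K_d)\le Cn^a$.

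*Step 2: the parity dimension is small.* Suppose that (3) holds with $n>4$. With $u$ and $s$ uniform, let $X,X':\mathbb R^n\to L^2(\mu)$ have columns $E(2u_i-1)g_u$ and $E(2s_i-1)w_s$. By polar decomposition, their trace norms are at most $\omega_n(K)$ and $B\omega_n(K)$.

By (3) and Bessel's inequality, $X'^*X=I/4+\Delta$ with $\|\Delta\|_F\le1/4$. So at least $n-4$ singular values of $X'^*X$ are at least $1/8$. Hölder's inequality for Schatten norms gives

$$(n-4)^2/8\le\Big(\sum_i\sigma_i(X'^*X)^{1/2}\Big)^2\le B\,\omega_n(K)^2\le CBn^{2a}.$$

Therefore

$$\theta_D\le1/(2-2a).\tag{9}$$

*Step 3: the cost is large.* Choose a possible value $\rho'\in[c\rho,2c\rho]$ of the inner product of two factors. Write $x\sim w$ if $x^{(l)}\cdot w^{(l)}=\rho'$ for $l=2,\dots,j$. Each of these equalities has probability at least $(d+1)^{-1}e^{-d\rho'^2}$. So for small $c$, the probability $p_0=P(x\sim w)$ is at least $e^{-k/100}$. It does not depend on $w$, and it equals 1 if $j=1$.

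Put $t=k/\rho$ and $t'=t/\rho'^{\,j-1}$, and define

$$f_s(x)=\cos(t'\langle w_s,x\rangle),\qquad h_s(x)=\mathbf 1\{x\sim w_s\}f_s(x)=\mathbf 1\{x\sim w_s\}\cos(t\,w_s^{(1)}\cdot x^{(1)}).$$

We first approximate $f_s$ by a network. Choose $z_0\in[t',t'+\pi]$ with $\cos z_0=0$. For $|z|\le z_0$,

$$\cos z=-\tfrac12\int_{-z_0}^{z_0}\sin b\ \mathrm{sign}(z-b)\,db.$$

Replacing the sign by $T(20(z-b))$ costs at most $1/20$. After taking a Riemann sum, $f_s$ is within $1/10$ of a network of $\mathcal N(B_d)$ evaluated at $d^{-\tau}x$, where $B_d=Cd^{2\tau}k\rho^{-j}$.

With high probability, any two of the vectors $w_s^{(1)}$ agree in at least $d/4$ coordinates and differ in at least $d/4$. If $v$ is their sum or difference, or if $v=2w_s^{(1)}$, then

$$|E\cos(t\,v\cdot x^{(1)})|\le\cos(2\rho)^{d/4}\le e^{-k/2}.$$

Since the factors of $x$ are independent, $Eh_sh_{s'}$ is within $e^{-k/2}$ of $(p_0/2)\mathbf 1\{s=s'\}$. Now pass to the empirical law of $x_1,\dots,x_M$. By Hoeffding's inequality, with high probability all these means and all the probabilities $P(x\sim w_s)$ change by at most $e^{-k/4}$. The empirical Gram matrix of the $h_s$ is thus $(p_0/2)I+O(e^{-k/20})$ in operator norm.

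If $j=1$, then $h_s=f_s$, and Lemma 2 gives $\mathrm{SQ}(B_d)\ge e^{ck}$.

For any $j$, let $V$ approximate $\mathcal N(B_d)$ within $\epsilon$. It contains functions $\tilde f_s$ within $0.11$ of $f_s$. For the empirical inner product and large $d$, we have $\langle h_s,\tilde f_s\rangle\ge p_0/3$ and $\|\tilde f_s\|\le1.11$. Hence $\|P_Vh_s\|\ge p_0/4$. As the Gram matrix has norm at most 1,

$$\dim V\ge\sum_s\|P_Vh_s\|^2\ge M'p_0^2/16\ge e^{k/6}.$$

It follows that $\theta_{\rm Lin}$, and also $\theta_{\rm SQ}$ when $j=1$, is at least

$$\frac{1-\gamma}{1-\gamma+j\gamma/2+2\tau}.\tag{10}$$

For (a), take $\gamma=1/j$. As $j\to\infty$ and $\tau\to0$, the bound (9) tends to $1/2$ and (10) tends to $2/3$. For (b), take $j=1$ and $\gamma=1/\theta-1\in(0,1/2)$. Then (9) reads $\theta_D\le\theta$, and (10) exceeds $\theta$ as soon as $2\tau<\gamma/2-\gamma^2$. ∎

## 5 Examples

Let $\mu$ be the uniform law on the unit ball of $\mathbb R^d$, with $d\ge2$. We say that a class has *order* $\alpha\ge0$ if it is covered by $2^n$ balls of radius $Cn^{-\alpha}$ for every $n$, and contains a positive multiple of the unit ball of the Sobolev space $H^{\alpha d}$.

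The unit ball of $H^s$ has order $s/d$ [4], and satisfies (1) if $s>0$.

The *MLP class* is the closed symmetric convex hull of the functions $x\mapsto T(a\cdot x+b)$, with $a$ and $b$ unrestricted. The function $T$ is an average of translated sign functions, and the sign is a limit of dilates of $T$. So this class agrees, up to constant factors, with the symmetric convex hull of the indicators of half-spaces. It has order $1/2+1/(2d)$: the covering bound is in [18], and the embedding of $H^{(d+1)/2}$ is Theorem 1 of [12]. Its Kolmogorov widths are $O(p^{-1/(2d)})$ [18]. Orthonormalizing nearly optimal subspaces of dimensions $2^i$ gives (1).

For such classes, the exponent can be computed with no restriction on its value.

**Corollary 1.** *Let $(K,W)$ be admissible, with orders $\alpha$ and $\beta$, and put $\theta=1/(1+\alpha+\beta)$. For large $B$, $\mathrm{SQ}(B)$ and $\mathrm{Lin}(B)$ lie between $\exp(cB^\theta)$ and $\exp(CB^\theta\log^{L+1}B)$.*

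*Proof.* Take $S=R^{\theta(\alpha+1/2)}I$, so that $RS^{-1}=R^{\theta(\beta+1/2)}I$. The covering bounds give a balanced cover of size $CR^\theta$ for each $W_0\subset W$, since centers can be moved into the sets by doubling the radii. Proposition 1 gives the upper bound.

For the lower bound, take $n$ smooth orthonormal bumps $e_i$, obtained by rescaling a fixed one to disjoint balls of radius $cn^{-1/d}$. Then $\|\sum u_ie_i\|_{H^s}\le Cn^{s/d}|u|$. This holds by scaling for integer $s$, and by interpolation otherwise. Hence, for small $c$ and binary strings $u,s$,

$$g_u=cn^{-\alpha-1/2}\sum u_ie_i\in K,\qquad w_s=c^{-1}n^{\alpha+1/2}\sum s_ie_i\in Cn^{1+\alpha+\beta}W.$$

So $D(B)\ge cB^\theta$ for large $B$, and Theorem 1(a) applies. ∎

| Inputs | Weight functions | Exponent | Limit as $d\to\infty$ |
|---|---|---|---|
| $H^s$ | $H^t$ | $d/(d+s+t)$ | $1$ |
| $H^s$ | MLP class | $2d/(3d+2s+1)$ | $2/3$ |
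| MLP class | MLP class | $d/(2d+1)$ | $1/2$ |

The last exponent is below $1/2$ in every dimension. The three exponents therefore coincide, by Theorem 1, for *every* pair of closed symmetric convex subclasses of the MLP class, whether or not they have an order.

## 6 Conclusion

For admissible classes with parity exponent below $1/2$, the statistical query cost of training a tanh FMLP, and the size of the smallest fixed feature model that replaces it, are both governed by the largest parity problem that the neurons can encode. This gives a worst case answer to the choice raised in [8]. Restricting functions to MLP classes does lower the exponent on high dimensional domains. However, a projection based learner obtains the whole gain, because the size $p$ of the projection enters the logarithm of its cost only through $\log p$.

The lower bounds concern statistical queries and fixed features, not all algorithms, and we do not bound the cost of preparing the data independent tables. The threshold $1/2$ cannot be raised for the equality $\theta_{\rm Lin}=\theta_D$. For the equality $\theta_{\rm SQ}=\theta_D$ alone, the best threshold lies between $1/2$ and $2/3$, and we leave its value open.

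## References

1. Alexandr Andoni, Jarosław Błasiok, and Arnold Filtser. Communication complexity of inner product in symmetric normed spaces. arXiv:2211.13473, 2022.
2. Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Information Theory*, 39(3):930–945, 1993.
3. Daniel Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
4. M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik*, 2, 1967.
5. Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.
6. Emmanuel Candès, Laurent Demanet, and Lexing Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Modeling and Simulation*, 7(4), 2009.
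7. Sourav Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6), 2014.
8. Brieuc Conan-Guez and Fabrice Rossi. Multi-layer perceptrons for functional data analysis: a projection based approach. In *ICANN 2002*, LNCS 2415, pages 667–672, 2002.
9. Surbhi Goel and Adam Klivans. Eigenvalue decay implies polynomial-time learnability for neural networks. arXiv:1708.03708, 2017.
10. Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.
11. Rafał Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34(6), 2006.
12. Tong Mao, Jonathan W. Siegel, and Jinchao Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
13. Vitali Milman and Gilles Pisier. Gaussian processes and mixed volumes. *Annals of Probability*, 15(1), 1987.
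14. Gilles Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.
15. Jim Ramsay and Bernard Silverman. *Functional Data Analysis.* Springer, 1997.
16. Fabrice Rossi, Brieuc Conan-Guez, and François Fleuret. Functional data analysis with multi layer perceptrons. In *IJCNN 2002*, pages 2843–2848, 2002.
17. Shai Shalev-Shwartz, Ohad Shamir, and Karthik Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6), 2011.
18. Jonathan W. Siegel and Jinchao Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.
19. Yuchen Zhang, Jason D. Lee, and Michael I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In *ICML*, 2016.
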